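\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\mE}{\mathbb E}
\newcommand{\mR}{\mathbb R}
\newcommand{\ddt}{\tfrac{d}{dt}}
\newcommand{\im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}
\title{Sharp Curvature Thresholds for the Projected Bellman Equation of Two Timescale Nonlinear TDC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonlinear temporal difference learning with gradient correction (TDC) minimizes the Bellman error projected onto the tangent space of a smooth function class. Its finite-sample theory bounds the gradient of this objective. It does not say whether the projected Bellman equation has a solution, or whether a stationary point is close to the value function. We answer both questions in terms of the discount factor $\gamma$, the curvature $K$ of the class and its approximation error $\zeta$. A solution is guaranteed exactly when $K\zeta\le1-\gamma$. We find its exact worst-case error, which tends to the classical linear bound $\zeta/\sqrt{1-\gamma^2}$ as $K\to0$. Below a second sharp threshold, $K\zeta<(1-\gamma)/(1+\gamma)$, the solution is unique in an explicit region, and we find the exact radius within which the objective has no spurious stationary point. In this regime, under Markovian sampling and with constant stepsizes, suitably initialized nonlinear TDC finds the solution to mean-square accuracy $\epsilon$ with $\mathcal O(\epsilon^{-1}\log(1/\epsilon))$ samples. A Hessian-free variant does so from the whole uniqueness region.
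\end{abstract}

\section{Introduction}

On-policy temporal difference (TD) learning with linear function approximation has a well-defined target. The projected Bellman equation has exactly one solution, and its distance to the value function is at most $1/\sqrt{1-\gamma^2}$ times the best distance in the class \citep{tvr97,tvr99}. This is why a convergence rate for linear TD or linear TDC is also a guarantee for policy evaluation.

With a nonlinear class, TD can diverge \citep{tvr97}. The nonlinear TDC algorithm of \citet{maei09} avoids this by descending the mean-square projected Bellman error $J(\theta)$, where the projection is onto the tangent space at $\theta$. \citet{xu20} showed that its mini-batch version with constant stepsizes reaches $\mE\|\nabla J\|_2^2\le\epsilon$ with $\mathcal O(\epsilon^{-2})$ Markovian samples. Their analysis assumes, on all of $\mR^d$, an upper bound $D_v$ on the Hessian of the approximator and a lower bound $\lambda_v$ on its feature covariance. Together these assumptions have a geometric meaning: the class is a complete immersed manifold with curvature at most $D_v/\lambda_v$.
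\begin{itemize}
\item \emph{We first ask how much of the linear theory survives under such a {\bf curvature bound}. Does $J$ have a zero, is the zero unique, and how well does it approximate the value function?}
\end{itemize}

A good zero of $J$ would not by itself justify the algorithm. The objective is nonconvex, so a small gradient need not mean a small objective or a small value error.
\begin{itemize}
\item \emph{We then ask how close to the value function a {\bf spurious stationary point} can lie, and how many samples are needed to find the good solution itself.}
\end{itemize}

\subsection{Our Contributions}

For the equation, we show that a solution exists if $K\zeta\le1-\gamma$, with error at most
\[
R_-=\frac{\sqrt{1-\gamma^2}-\sqrt{(1-K\zeta)^2-\gamma^2}}{K}\le\frac{(1+\gamma)\zeta}{\sqrt{1-\gamma^2}} .
\]
For $1-\gamma<K\zeta<1$ we compute the worst-case value of $\inf J$, which is positive. For $K\zeta<(1-\gamma)/(1+\gamma)$ we prove uniqueness up to an explicit error level $R_+\ge\sqrt{1-\gamma^2}/K$.

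For the objective, we prove a gradient domination inequality that excludes spurious stationary points up to an explicit error level $R_{\rm st}$. When $\zeta=0$, this level has order $\sqrt{1-\gamma}/K$. Both thresholds and all three radii are independent of the dimension and of the mixing time, and none of them can be improved.

For the algorithm, we obtain the sample complexity $\mathcal O(\epsilon^{-1}\log(1/\epsilon))$ for the last iterate, measured by its distance to the solution. This is the order that \citet{xu20} obtain for \emph{linear} TDC.

\subsection{Related Work}

\textbf{Error of the \emph{linear} fixed point.} Instance-dependent refinements of the bound of Tsitsiklis and Van Roy were given by \citet{yu10} and \citet{mou20}. They concern a fixed subspace, for which on-policy existence and uniqueness are automatic.

\textbf{TD with \emph{nonlinear} function approximation.} For reversible chains TD is a gradient method \citep{ollivier18}. \citet{bb20} treat homogeneous classes, and overparameterized classes on sufficiently reversible chains. The closest result on fixed points is due to \citet{agazzi21}. They multiply an underparameterized model by a factor $a$, which flattens it. For $a$ above an unspecified threshold they obtain a locally attracting fixed point, whose error is at most $1/(1-\gamma)$ times that of the initial tangent space, plus $\mathcal O(1/a)$. Our results give exact thresholds, error bounds and basins, and need no such limit.

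\textbf{Sample complexity for smooth classes.} \citet{xu20} and \citet{wang21} prove stationarity of nonlinear TDC with $\tilde{\mathcal O}(\epsilon^{-2})$ samples. \citet{ke23} analyze Gauss--Newton TD under similar assumptions, using $\tilde{\mathcal O}(\epsilon^{-1.5})$ i.i.d.\ samples, an accuracy-dependent stepsize and a matrix inversion in each step. Their bound holds from any initialization. However, it contains the \emph{largest} error, over all $\theta$, of fitting the TD error by the tangent space, and this term need not vanish even when the class contains the value function. Our bound requires an initialization in a basin and depends on the \emph{smallest} approximation error there.

\textbf{Geometric tools.} For embedded sets of positive reach, Lemma~\ref{lem:sheet}(i) follows from the tangent ball property of \citet{federer59}. We prove it for immersed classes, which may intersect themselves. Conditions of the form ``curvature times residual'' are classical in nonlinear least squares \citep{chavent09}, which corresponds to $\gamma=0$. Our uniqueness proof uses a contraction metric in the sense of \citet{ls98}. Our rotation example is a bounded relative of the spiral of \citet{tvr97}.

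\section{Markov Decision Process}

Fix a policy $\pi$ in a Markov decision process with bounded reward $r(s,a,s')$ and discount factor $\gamma\in(0,1)$. Let $P$ be the induced transition operator and $\mu$ its stationary distribution. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $\|\cdot\|_2$ for the Euclidean norm. Stationarity gives $\|P\|\le1$. The value function $V^\pi$ and the Bellman operator $T^\pi$ satisfy $T^\pi V-V^\pi=\gamma P(V-V^\pi)$.

We approximate $V^\pi$ by functions $V_\theta$, $\theta\in\mR^d$, with features $\phi_\theta(s)=\nabla_\theta V_\theta(s)$. The following conditions are Assumptions 1--4 of \citet{xu20}, and they are in force throughout. We do not need their Assumption 5.

\begin{assumption}[Geometric ergodicity]\label{a1}
For some $\kappa>0$ and $\rho\in(0,1)$, $d_{TV}(P^t(s,\cdot),\mu)\le\kappa\rho^t$ for all $s$ and $t\ge0$.
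\end{assumption}
\begin{assumption}[Bounded smooth class]\label{a2}
Uniformly in $s$ and $\theta$, we have $|V_\theta(s)|\le C_v$, $\|\phi_\theta(s)\|_2\le C_\phi$ and $\|\nabla^2_\theta V_\theta(s)\|_2\le D_v$, and $\nabla_\theta^2V_\theta(s)$ is Lipschitz in $\theta$.
\end{assumption}
\begin{assumption}[Non-singularity]\label{a3}
For some $\lambda_v>0$ and all $\theta$, $G_\theta:=\mE_\mu[\phi_\theta\phi_\theta^\top]\succeq\lambda_vI$.
\end{assumption}

Define $\Phi_\theta:\mR^d\to L^2(\mu)$ by $\Phi_\theta u=\phi_\theta^\top u$. Its range is the tangent space of the class. The orthogonal projection onto it is $\Pi_\theta=\Phi_\theta G_\theta^{-1}\Phi_\theta^*$, and $\Pi_\theta^\perp=I-\Pi_\theta$. With the Bellman error $\Delta_\theta=T^\pi V_\theta-V_\theta$, put
\[
F(\theta)=\Phi_\theta^*\Delta_\theta,\qquad w(\theta)=G_\theta^{-1}F(\theta),\qquad J(\theta)=\|\Pi_\theta\Delta_\theta\|^2,\qquad R(\theta)=\|V_\theta-V^\pi\| .
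\]
Here $F$ is the mean TD update, $J$ is the objective of nonlinear TDC and $R$ is the value error. We call $\theta$ a \emph{solution} if it satisfies the projected Bellman equation $\Pi_\theta\Delta_\theta=0$, that is, if $J(\theta)=0$.

\section{Solutions of the Projected Bellman Equation}

\subsection{Curvature and Approximation Error}

Let $D^2V_\theta[u,u']$ be the function $s\mapsto u^\top\nabla^2_\theta V_\theta(s)u'$. We fix a \emph{curvature bound}, meaning a number $K>0$ such that
\begin{equation}\label{eq:K}
\|\Pi_\theta^\perp D^2V_\theta[u,u]\|\le K\|\Phi_\theta u\|^2\qquad\text{for all }\theta,u\in\mR^d .
\end{equation}
The choice $K=D_v/\lambda_v$ always works. Condition \eqref{eq:K} is unchanged by reparameterizing the class.

Let $\bar\theta$ be a local minimizer of $R$, for example a best approximation, and suppose that $\zeta:=R(\bar\theta)<1/K$. A curved class can pass near $V^\pi$ several times, so we consider one passage at a time. The \emph{sheet} $\Omega$ of $\bar\theta$ is the connected component of $\{R<2/K-\zeta\}$ that contains $\bar\theta$. We write $\Omega_b=\{\theta\in\Omega:R(\theta)<b\}$. By Lemma~\ref{lem:sheet}, every $\theta$ with $R(\theta)<1/K$ lies in such a sheet, with $\zeta\le R(\theta)$. Hence we need not assume that $\inf R$ is attained.

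Write $\Gamma=\sqrt{1-\gamma^2}$ and $c=1-K\zeta$. For $\zeta\le b\le2/K-\zeta$, define
\[
N(b)=\zeta+\tfrac K2(b^2-\zeta^2),\qquad \chi(b)=\sqrt{b^2-N(b)^2}-\gamma b .
\]
When $K\zeta\le1-\gamma$, define also
\[
R_\pm=\big(\Gamma\pm\sqrt{c^2-\gamma^2}\big)/K .
\]

\subsection{Existence and Uniqueness}

\begin{theorem}\label{thm:exist}
\emph{(a)} If $K\zeta\le1-\gamma$, then $\Omega$ contains a solution $\theta^*$ with
\[
\|V_{\theta^*}-V^\pi\|\le R_-\le(1+\gamma)\zeta/\Gamma ,
\]
and no solution in $\Omega$ has value error in the interval $(R_-,R_+)$.

\emph{(b)} If $1-\gamma<K\zeta<1$, then $\Lambda:=-\max_b\chi(b)$ is positive and $\inf_\Omega\sqrt J\le\Lambda$.
\end{theorem}

As $K\to0$ we have $R_-\to\zeta/\Gamma$ and $R_+\to\infty$, which recovers the linear bound. Up to the threshold, curvature costs at most a factor $1+\gamma$.

\begin{proof}[\bf Proof Sketch of Theorem \ref{thm:exist}]
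The full proof is in Appendix~\ref{app:sol}.

\noindent\textbf{Step 1:} A quantity that is monotone along the descent flow of $R$ shows that the normal part of $V_\theta-V^\pi$ has norm at most $N(R(\theta))$ on $\Omega$.

\noindent\textbf{Step 2:} When $R_-<R<R_+$, the tangential part therefore exceeds $\gamma R$. The bootstrap term $\gamma P(V_\theta-V^\pi)$ is too short to cancel it.

\noindent\textbf{Step 3:} Shrinking the bootstrap term to zero then preserves the Brouwer degree on a sublevel set of $R$, and this degree equals one.
\end{proof}

\begin{theorem}\label{thm:unique}
Suppose that $K\zeta<\frac{1-\gamma}{1+\gamma}$, so that $m:=1-\gamma-(1+\gamma)K\zeta>0$. Then $\Omega_{R_+}$ contains exactly one solution $\theta^*$. It satisfies
\begin{equation}\label{eq:stable}
\|\Delta_{\theta^*}\|\le(1+\gamma)\zeta,\qquad u^\top DF(\theta^*)u\le-m\,u^\top G_{\theta^*}u\quad\text{for all }u .
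\end{equation}
Every trajectory of $\dot\theta=w(\theta)$ that starts in $\Omega_{R_+}$ converges to $\theta^*$.
\end{theorem}

By \eqref{eq:stable}, $\theta^*$ is also locally exponentially stable for the plain TD flow $\dot\theta=F(\theta)$, with no reversibility assumption.

\begin{proof}[\bf Proof Sketch of Theorem \ref{thm:unique}]
Let $\nu=\|\Pi_\theta^\perp\Delta_\theta\|$.

\noindent\textbf{Step 1:} Nearby trajectories approach each other at rate at least $1-\gamma-K\nu$. This number can be negative.

\noindent\textbf{Step 2:} Once $R$ is not much larger than $R_-$, we have $\ddt R^2\le-2\gamma\zeta(\nu-(1+\gamma)\zeta)$. Thus trajectories can separate only while the value error falls.

\noindent\textbf{Step 3:} After lengths are multiplied by $\exp(KR^2/(2\gamma\zeta))$, the flow contracts at rate $m$.
\end{proof}

The proofs of Theorems~\ref{thm:exist}--\ref{thm:stat} do not use the bound $C_v$, so they include linear classes. Of the chain they use only $\|P\|\le1$. They therefore apply to the TD($\lambda$) equation, with $\gamma$ replaced by $\gamma_\lambda=\gamma(1-\lambda)/(1-\gamma\lambda)$. In particular, whenever $K\zeta<1$, that equation is solvable as soon as $\gamma_\lambda\le1-K\zeta$.

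\section{Stationary Points of the Objective}

\subsection{Gradient Domination}

Define
\[
\sigma(b)=1-KN(b)-\gamma\sqrt{1+2KN(b)+K^2b^2}.
\]
This function is strictly decreasing, and $\sigma(\zeta)=1-\gamma-(1+\gamma)K\zeta$. Below the uniqueness threshold its zero is
\[
R_{\rm st}=\frac1K\Big(1+c^2+4\gamma^2-2\gamma\sqrt{4+4\gamma^2+c^2}\Big)^{1/2}.
\]
For $\zeta=0$ and $\gamma\to1$, we have $R_{\rm st}\sim\sqrt{2(1-\gamma)/3}\,/K$.

\begin{theorem}\label{thm:stat}
Suppose that $K\zeta<\frac{1-\gamma}{1+\gamma}$. For all $\theta\in\Omega$,
\begin{equation}\label{eq:PL}
\|\nabla J(\theta)\|_2\ge2\sqrt{\lambda_v}\,\sigma(R(\theta))\sqrt{J(\theta)} .
\end{equation}
Hence every stationary point of $J$ in $\Omega_{R_{\rm st}}$ is a solution. If $\zeta<b<R_{\rm st}$, $\theta_0\in\Omega_b$ and $\sqrt{J(\theta_0)}<\chi(b)$, then the gradient flow of $J$ from $\theta_0$ converges to $\theta^*$.
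\end{theorem}

Bounding the curvature term in $\nabla J$ by its norm gives only the radius $(1-\gamma)/((1+\gamma)K)$. The square root is gained by using $\|P\|\le1$ twice, once for $P$ and once for its adjoint. The next corollary turns a bound on the gradient, such as that of \citet{xu20}, into a bound on the value error at points of $\Omega_b$.

\begin{corollary}\label{cor}
Suppose that $K\zeta\le\Gamma^2/8$, and let $b=\Gamma/(3K)$. Then $b<R_{\rm st}$ and $\chi(b)\ge\Gamma^3/(9K)$. Every $\theta\in\Omega_b$ satisfies
\[
\|V_\theta-V^\pi\|\le R_-+\frac{18\,\|\nabla J(\theta)\|_2}{\sqrt{\lambda_v}\,(1-\gamma^2)^2}.
\]
\end{corollary}

\subsection{Tightness}

\begin{theorem}\label{thm:sharp}
Fix $\gamma\in(0,1)$, $K>0$, $\zeta\in[0,1/K)$ and $\eta>0$. In each case below there is an instance with $d=1$, curvature bound $K$ and $\min_\theta R=\zeta$ that satisfies Assumptions \ref{a1}--\ref{a3} and has the stated property.
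\begin{enumerate}
\item[(a)] If $K\zeta>1-\gamma$: $\sqrt{J(\theta)}\ge\Lambda-\eta$ for all $\theta$. For $\eta<\Lambda$ there is no solution.
\item[(b)] If $K\zeta\le1-\gamma$: the value errors of the solutions take just two values, within $\eta$ of $R_-$ and of $R_+$. Both occur in $\Omega$.
\item[(c)] If $\frac{1-\gamma}{1+\gamma}<K\zeta\le1-\gamma$: $\Omega$ contains three solutions with error at most $R_-$. One is the best approximation, and it repels the TD flow.
\item[(d)] If $K\zeta<\frac{1-\gamma}{1+\gamma}$: $\Omega$ contains a stationary point with $J>0$ and $R<R_{\rm st}+\eta$.
\end{enumerate}
\end{theorem}

All four instances use the class $V_\theta(s)=\sqrt2K^{-1}\cos(s+\theta)$, which is a circle in $L^2(\mu)$. On the plane of this circle, $P$ is a damped rotation in (a) and (b), and a damped reflection in (c) and (d).

\section{Two Timescale Algorithms}

\subsection{Algorithm}

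For a transition $x_j=(s_j,a_j,s_{j+1})$, let $\delta_j(\theta)=r(x_j)+\gamma V_\theta(s_{j+1})-V_\theta(s_j)$. We consider two directions for the slow iterate:
\begin{align*}
g_{\rm TDC}(\theta,w,x_j)&=\delta_j(\theta)\phi_\theta(s_j)-\gamma\phi_\theta(s_{j+1})\phi_\theta(s_j)^\top w-\big(\delta_j(\theta)-\phi_\theta(s_j)^\top w\big)\nabla_\theta^2V_\theta(s_j)w,\\
g_{\rm GN}(\theta,w,x_j)&=w .
\end{align*}
With $g_{\rm TDC}$, Algorithm~\ref{alg} is the iteration of \citet{xu20}. At $w=w(\theta)$ its stationary mean is $-\frac12\nabla J(\theta)$ \citep{maei09}. The choice $g_{\rm GN}$ follows the flow of Theorem~\ref{thm:unique}. It is a two timescale form of natural or Gauss--Newton TD \citep{dabney14,ke23}, and it needs neither a Hessian nor a matrix inverse.

\begin{algorithm}[H]
\caption{Mini-batch two timescale iteration, $g\in\{g_{\rm TDC},g_{\rm GN}\}$}\label{alg}
\begin{algorithmic}[1]
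\STATE \textbf{Input:} $M$, $\alpha$, $\beta$, $\theta_0$, $w_0$ and one trajectory of $\pi$
\FOR{$t=0,\dots,T-1$}
\STATE $w_{t+1}=w_t+\frac\beta M\sum_{j=tM}^{tM+M-1}\big(\delta_j(\theta_t)-\phi_{\theta_t}(s_j)^\top w_t\big)\phi_{\theta_t}(s_j)$
\STATE $\theta_{t+1}=\theta_t+\frac\alpha M\sum_{j=tM}^{tM+M-1}g(\theta_t,w_t,x_j)$
\ENDFOR
\STATE \textbf{Output:} $\theta_T$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:alg}
Suppose that $K\zeta<\frac{1-\gamma}{1+\gamma}$. Fix $\beta\in(0,C_\phi^{-2}]$ and any $w_0$. Assume one of the following.
\begin{enumerate}
\item[(i)] $g=g_{\rm GN}$ and $\theta_0\in\Omega_{R_+}$.
\item[(ii)] $g=g_{\rm TDC}$ and the gradient flow of $J$ from $\theta_0$ converges to $\theta^*$. This holds near $\theta^*$, and for every $\theta_0$ described in Theorem~\ref{thm:stat}.
\end{enumerate}
Then there is $\alpha_0>0$ such that for each $\alpha\in(0,\alpha_0]$ there is a constant $B$ with
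\[
\mE\|V_{\theta_T}-V_{\theta^*}\|^2\le B\Big(e^{-T/B}+\frac1M+\frac T{M^2}\Big)\qquad\text{for all }T,M\ge1 .
\]
For $\epsilon<B$, the choice $T=\lceil B\log(3B/\epsilon)\rceil$ and $M=\max\{T,\lceil3B/\epsilon\rceil\}$ makes this at most $\epsilon$. It gives $(\mE\|V_{\theta_T}-V^\pi\|^2)^{1/2}\le R_-+\sqrt\epsilon$ with total sample complexity
\[
TM=\mathcal O\Big(\frac1\epsilon\log\frac1\epsilon\Big).
\]
\end{theorem}

The three terms are the transient error, the sampling error and the probability of leaving the basin. The stepsizes do not depend on $\epsilon$. The constants $\alpha_0$ and $B$ depend on the instance and the initialization, and we do not compute them.

\begin{proof}[\bf Proof Sketch of Theorem \ref{thm:alg}]
The full proof is in Appendix~\ref{app:alg}.

\noindent\textbf{Step 1:} All batch errors stay below a fixed level, except with probability $\mathcal O(T/M^2)$.

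\noindent\textbf{Step 2:} Near $\theta^*$, a weighted sum of the parameter error and the tracking error contracts.

\noindent\textbf{Step 3:} The iterates follow their ODE into this neighborhood in a bounded number of steps.
\end{proof}

\section{Conclusion}

For on-policy evaluation with a smooth class, the product of curvature and approximation error governs the projected Bellman equation. The sharp thresholds are $1-\gamma$ for existence and $(1-\gamma)/(1+\gamma)$ for uniqueness. Below the second one, two timescale methods started in the basin find a solution nearly as good as the linear theory would promise, at the sample complexity of linear TDC. Two questions remain open: the optimal dependence of the sample complexity on $\gamma$ and $K$, and an analogous theory for off-policy data, where $\|P\|\le1$ can fail.

\begin{thebibliography}{99}
\bibitem[Agazzi and Lu(2021)]{agazzi21} A. Agazzi and J. Lu. Temporal-difference learning with nonlinear function approximation: lazy training and mean field regimes. \emph{MSML}, 2021. arXiv:1905.10917.
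\bibitem[Brandfonbrener and Bruna(2020)]{bb20} D. Brandfonbrener and J. Bruna. Geometric insights into the convergence of nonlinear TD learning. \emph{ICLR}, 2020.
\bibitem[Chavent(2009)]{chavent09} G. Chavent. \emph{Nonlinear Least Squares for Inverse Problems}. Springer, 2009.
\bibitem[Dabney and Thomas(2014)]{dabney14} W. Dabney and P. Thomas. Natural temporal difference learning. \emph{AAAI}, 2014.
\bibitem[Deimling(1985)]{deimling85} K. Deimling. \emph{Nonlinear Functional Analysis}. Springer, 1985.
\bibitem[Federer(1959)]{federer59} H. Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.}, 93, 1959.
\bibitem[Ke et~al.(2023)]{ke23} Z. Ke, J. Zhang and Z. Wen. Gauss-Newton temporal difference learning with nonlinear function approximation. arXiv:2302.13087.
\bibitem[Lohmiller and Slotine(1998)]{ls98} W. Lohmiller and J.-J. Slotine. On contraction analysis for non-linear systems. \emph{Automatica}, 34, 1998.
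\bibitem[Maei et~al.(2009)]{maei09} H. Maei, C. Szepesv\'ari, S. Bhatnagar, D. Precup, D. Silver and R. Sutton. Convergent temporal-difference learning with arbitrary smooth function approximation. \emph{NeurIPS}, 2009.
\bibitem[Mou et~al.(2020)]{mou20} W. Mou, A. Pananjady and M. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299.
\bibitem[Ollivier(2018)]{ollivier18} Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv preprint, 2018.
\bibitem[Tsitsiklis and Van~Roy(1997)]{tvr97} J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automat. Control}, 42, 1997.
\bibitem[Tsitsiklis and Van~Roy(1999)]{tvr99} J. Tsitsiklis and B. Van Roy. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. \emph{IEEE Trans. Automat. Control}, 44, 1999.
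\bibitem[Wang et~al.(2021)]{wang21} Y. Wang, S. Zou and Y. Zhou. Non-asymptotic analysis for two time-scale TDC with general smooth function approximation. \emph{NeurIPS}, 2021.
\bibitem[Xu and Liang(2020)]{xu20} T. Xu and Y. Liang. Sample complexity bounds for two timescale value-based reinforcement learning algorithms. arXiv:2011.05053.
\bibitem[Yu and Bertsekas(2010)]{yu10} H. Yu and D. Bertsekas. Error bounds for approximations from projected linear equations. \emph{Math. Oper. Res.}, 35, 2010.
\end{thebibliography}

\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\section{Analysis of the Projected Bellman Equation}\label{app:sol}

We often drop the argument $\theta$, and we write
\[
e=V_\theta-V^\pi,\qquad p=\|\Pi e\|,\qquad n=\|\Pi^\perp e\|,\qquad\nu=\|\Pi^\perp\Delta\| .
\]
Then $R^2=p^2+n^2$ and $\Delta=\gamma Pe-e$. In particular,
\begin{equation}\label{eq:contr}
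\|e+\Delta\|\le\gamma R .
\end{equation}

\subsection{Preliminaries}

\begin{lemma}\label{lem:proj}
For $C^1$ curves $\theta(t)\in\mR^d$ and $y(t)\in L^2(\mu)$,
\[
\Big|\tfrac12\ddt\|\Pi y\|^2-\langle\Pi y,\dot y\rangle\Big|\le K\,\|\Phi\dot\theta\|\,\|\Pi y\|\,\|\Pi^\perp y\| .
\]
\end{lemma}
\begin{proof}
We have $\|\Pi y\|^2=\max_u\{2\langle\Phi u,y\rangle-\|\Phi u\|^2\}$, and the maximizer satisfies $\Phi u=\Pi y$. Differentiating at the maximizer gives
\[
\tfrac12\ddt\|\Pi y\|^2=\langle\Pi y,\dot y\rangle+\langle D^2V[\dot\theta,u],\Pi^\perp y\rangle .
\]
The last term is a symmetric bilinear form in $(\dot\theta,u)$. By \eqref{eq:K}, its eigenvalues relative to the inner product $G$ are at most $K\|\Pi^\perp y\|$ in absolute value.
\end{proof}

\begin{lemma}\label{lem:sheet}
\emph{(i)} On $\Omega$ we have $R\ge\zeta$ and $n\le N(R)$.

\emph{(ii)} Let $\zeta<b<2/K-\zeta$ and $\ell_b=1-K(b+\zeta)/2>0$. The set $\Omega_b$ is open, connected and bounded, and its boundary lies in $\{\theta\in\Omega:R=b\}$. On its closure,
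\begin{equation}\label{eq:growth}
p^2\ge\ell_b(R^2-\zeta^2)\ge\ell_b^2\lambda_v\|\theta-\bar\theta\|_2^2 .
\end{equation}

\emph{(iii)} At any point with $p=0$ and $R<1/K$, the Hessian of $R^2$ is positive definite. Any $\theta$ with $R(\theta)<1/K$ lies in the sheet of such a point, whose error is at most $R(\theta)$.
\end{lemma}
\begin{proof}
Consider the flow $\dot\theta=-G^{-1}\Phi^*e$. Along it,
\[
\dot e=-\Pi e,\qquad \tfrac12\ddt R^2=-p^2,\qquad\sqrt{\lambda_v}\|\dot\theta\|_2\le p\le R .
\]
So the flow exists for all positive times and leaves $\Omega$ invariant. Lemma~\ref{lem:proj} with $y=e$ gives
\begin{equation}\label{eq:p}
\big|\tfrac12\ddt p^2+p^2\big|\le Kp^2n .
\end{equation}

We first prove (iii). Where $p=0$, the Hessian of $R^2/2$ is $G+\langle D^2V,\Pi^\perp e\rangle\succeq(1-KR)G$. If the flow starts with $R<1/K$, then $p$ decays exponentially by \eqref{eq:p}. The trajectory therefore has finite length and converges, inside $\{R<1/K\}$, to a point with $p=0$.

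Let $U$ be the set of points of $\Omega$ whose trajectories converge to $\bar\theta$. By (iii), $\bar\theta$ is asymptotically stable, so $U$ is open and nonempty. Since $n^2=R^2-p^2$, inequality \eqref{eq:p} says that $|\frac12\ddt n^2|\le Kp^2n$. The function $n\ge0$ is locally Lipschitz in time, and its derivative vanishes at any zero where it exists. Thus $|\dot n|\le Kp^2$ almost everywhere, so $n-KR^2/2$ is nondecreasing. On $U$ its limit is $\zeta-K\zeta^2/2$. This proves (i) on $U$.

Let $U_b=U\cap\{R\le b\}$ and $Z=R^2-\zeta^2$. We have $R-N(R)=(R-\zeta)(1-K(R+\zeta)/2)$ and $N(R)\ge\zeta$. Hence on $U_b$,
\[
p^2\ge(R-N(R))(R+N(R))\ge\ell_bZ .
\]
While $Z>0$, it follows that $-\ddt\sqrt Z=p^2/\sqrt Z\ge\sqrt{\ell_b\lambda_v}\|\dot\theta\|_2$. If $Z$ reaches zero, the trajectory is at rest. Integration proves \eqref{eq:growth} on $U_b$.

The closure of $U_b$ is thus compact. It lies in $\Omega$, is forward invariant, and satisfies \eqref{eq:growth} by continuity. On it $\dot Z\le-2\ell_bZ$, so all its trajectories converge to $\bar\theta$. Hence $U_b$ is closed for every $b$, and $U$ is relatively closed in $\Omega$. Since $\Omega$ is connected, $U=\Omega$. Finally, $\Omega_b$ is connected because each of its points flows to $\bar\theta$ inside it.
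\end{proof}

By Lemma~\ref{lem:sheet}(i),
\begin{equation}\label{eq:chi}
\sqrt J\ge p-\gamma R\ge\chi(R)\qquad\text{on }\Omega .
\end{equation}

\subsection{Proof of Theorem \ref{thm:exist}}

Fix $b\in(\zeta,2/K-\zeta)$. We claim that
\begin{equation}\label{eq:alt}
\min_{\overline{\Omega}_b}\sqrt J\le\max\{0,-\chi(b)\}.
\end{equation}
Consider the homotopy $H_\tau(\theta)=\Phi^*(e-\tau\gamma Pe)$, $\tau\in[0,1]$, from $H_0=\nabla(R^2/2)$ to $H_1=-F$. By Lemma~\ref{lem:sheet}, the only zero of $H_0$ in $\overline\Omega_b$ is $\bar\theta$, where its Jacobian is positive definite. So $H_0$ has Brouwer degree one on $\Omega_b$. The degree is preserved by homotopies without boundary zeros, and it vanishes for a map without zeros \citep[Chapter 1]{deimling85}.

Hence either $F$ has a zero in $\overline\Omega_b$, or $H_\tau(\theta)=0$ for some $\tau\in(0,1)$ and $\theta\in\partial\Omega_b$. In the second case $\gamma\Pi Pe=\Pi e/\tau$. Then $p/\tau\le\gamma b$, and
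\[
\sqrt{J(\theta)}=p/\tau-p\le\gamma b-p\le-\chi(b).
\]
This proves \eqref{eq:alt}.

The sign of $\chi(b)$ is that of
\[
\Gamma b-N(b)=\frac{c^2-\gamma^2-(Kb-\Gamma)^2}{2K}.
\]
If $c<\gamma$, then $\chi<0$ on its whole compact domain. Optimizing \eqref{eq:alt} over $b$ gives (b).

If $c\ge\gamma$, then $\chi$ vanishes at $R_\pm$ and is positive between them. By \eqref{eq:chi}, no solution in $\Omega$ has error in $(R_-,R_+)$. The value $b=\Gamma/K$ is admissible, since $K\zeta\le1-\gamma<\Gamma<1$, and it has $\chi(b)\ge0$. So \eqref{eq:alt} gives a solution with $R\le\Gamma/K=(R_-+R_+)/2$, hence with $R\le R_-$. Finally, $\sqrt{c^2-\gamma^2}\ge c-\gamma\ge\Gamma(c-\gamma)/(1+\gamma)$, and therefore
\[
KR_-=\frac{1-c^2}{\Gamma+\sqrt{c^2-\gamma^2}}\le\frac{(1+\gamma)(1-c)}{\Gamma}.\tag*{\qed}
\]

\subsection{Proof of Theorem \ref{thm:unique}}

Time derivatives are now along $\dot\theta=w(\theta)$, so $\dot e=\Pi\Delta$. Let $\theta^*$ be a solution given by Theorem~\ref{thm:exist}(a).

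\textbf{Decrease of the error.} We have $R\dot R=\langle\Pi e,\gamma Pe-e\rangle\le-p(p-\gamma R)$. By \eqref{eq:chi}, $\dot R\le-\gamma\chi(R)<0$ at points of $\Omega$ with $R_-<R<R_+$. So for every $b\in(R_-,R_+)$, the set $\Omega_b$ is forward invariant, and each trajectory from $\Omega_{R_+}$ enters it. If $\zeta=0$, then $R_-=0$, and \eqref{eq:growth} gives convergence to $\theta^*=\bar\theta$, where $\Delta=0$. In the next two paragraphs we assume $\zeta>0$.

\textbf{A dissipation inequality.} Squaring \eqref{eq:contr} and using $\langle e,\Pi^\perp\Delta\rangle\ge-n\nu$ gives
\[
\ddt R^2=2\langle e,\Pi\Delta\rangle\le-\Gamma^2R^2-\nu^2+2\nu N(R).
\]
Put $Z=R^2-\zeta^2\ge0$, $y=\nu-(1+\gamma)\zeta$ and $m'=\Gamma^2-(1+\gamma)K\zeta=m+\gamma(1-\gamma)$. The right-hand side equals
\[
-2\gamma\zeta y-\big(y^2-KZy+m'Z\big).
\]
The bracket is nonnegative whenever $K^2Z\le4m'$. Since $N(R_-)=\Gamma R_-\le(1+\gamma)\zeta$,
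\[
K^2(R_-^2-\zeta^2)=2K(N(R_-)-\zeta)\le2\gamma K\zeta<2\gamma(1-\gamma)<2m' .
\]
We can therefore fix $b\in(R_-,R_+)$ with $K^2(b^2-\zeta^2)\le4m'$. Then
\begin{equation}\label{eq:diss}
\ddt R^2\le-2\gamma\zeta\big(\nu-(1+\gamma)\zeta\big)\qquad\text{on }\Omega_b .
\end{equation}
At the equilibrium $\theta^*$, this gives $\|\Delta_{\theta^*}\|=\nu\le(1+\gamma)\zeta$.

\textbf{Contraction.} Let $u(t)\ne0$ solve the variational equation $\dot u=Dw(\theta)u$, and put $f=\Phi u$. Then $\dot f=D^2V[w,u]+\Phi\,Dw\,u$, which is the derivative of $\Phi_\theta w(\theta)$ in the direction $u$. Differentiate the identity $\Phi_\theta^*(\Delta_\theta-\Phi_\theta w(\theta))=0$ in the direction $u$ and pair the result with $u$. This gives
\[
\langle f,\dot f\rangle=\langle f,(\gamma P-I)f\rangle+\langle D^2V[u,u],\Pi^\perp\Delta\rangle\le-(1-\gamma-K\nu)\|f\|^2 .
\]
Together with \eqref{eq:diss}, we obtain
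\[
\frac d{dt}\Big(\log\|f\|+\frac{KR^2}{2\gamma\zeta}\Big)\le-m\qquad\text{on }\Omega_b .
\]
Since $R<b$ and $\sqrt{\lambda_v}\|u\|_2\le\|f\|\le C_\phi\|u\|_2$, there is a constant $C$ with $\|u(t)\|_2\le Ce^{-mt}\|u(0)\|_2$ along all trajectories in $\Omega_b$. Join any point of $\Omega_b$ to $\theta^*$ by a smooth path in $\Omega_b$. The length of its image under the flow tends to zero, so the point converges to $\theta^*$.

\textbf{Uniqueness and stability.} Every solution is an equilibrium of the flow, so $\theta^*$ is the only solution in $\Omega_{R_+}$. At $\theta^*$ we have $\Delta=\Pi^\perp\Delta$ and $\|\Delta\|\le(1+\gamma)\zeta$. Hence
\[
u^\top DF(\theta^*)u=\langle\Phi u,(\gamma P-I)\Phi u\rangle+\langle D^2V[u,u],\Delta\rangle\le-m\|\Phi u\|^2 .\tag*{\qed}
\]

\section{Analysis of the Stationary Points}

\subsection{Proof of Theorem \ref{thm:stat}}

We may assume $J>0$, and hence $R>0$. Put
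\[
f=\Pi\Delta/\sqrt J,\qquad h=f-\gamma P^*f,\qquad h_1=\|\Pi h\|,\qquad h_2=\|\Pi^\perp h\| .
\]
Note that $h_1\ge\langle h,f\rangle\ge1-\gamma$. Choose $u$ with $\Phi u=\Pi h/h_1$, so that $\|u\|_2\le\lambda_v^{-1/2}$. Lemma~\ref{lem:proj} with $y=\Delta$ and $\dot\theta=u$ gives $\frac12u^\top\nabla J\le-\sqrt J(h_1-K\nu)$. Since $n\le N(R)$, inequality \eqref{eq:PL} follows once we show that
\begin{equation}\label{eq:key}
h_1-K\nu\ge1-Kn-\gamma\sqrt{1+2Kn+K^2R^2}.
\end{equation}

After multiplying the rewards and the class by $K$, we may take $K=1$. We use three facts: $\sqrt J=\langle f,\Delta\rangle=-\langle h,e\rangle$, $\|f-h\|\le\gamma$, and \eqref{eq:contr}. Splitting each into tangential and normal parts gives
\[
\sqrt J\le h_1p+h_2n,\qquad(1-h_1)^2+h_2^2\le\gamma^2,\qquad(p-\sqrt J)^2+(\nu-n)^2\le\gamma^2R^2 .
\]
For any $k\ge0$, these bounds and the Cauchy--Schwarz inequality yield
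\begin{align*}
\nu-h_1&\le\nu-h_1+k\big(h_1p+h_2n-\sqrt J\big)\\
&=n-1+\big[(\nu-n)+k(p-\sqrt J)\big]+\big[(1-h_1)(1-kp)+h_2kn\big]\\
&\le n-1+\gamma R\sqrt{1+k^2}+\gamma\sqrt{(1-kp)^2+k^2n^2}.
\end{align*}
Take $k=p/(R^2+n)$ and let $S=\sqrt{1+2n+R^2}$. Because $p^2+n^2=R^2$, the two square roots equal $RS/(R^2+n)$ and $nS/(R^2+n)$. The last line is therefore $n-1+\gamma S$, which proves \eqref{eq:key}.

To locate the zero of $\sigma$, set $y=1-KN(b)=(1+c^2-K^2b^2)/2$. Then $\sigma(b)=y-\gamma\sqrt{4+c^2-4y}$. This vanishes at $y=\gamma\sqrt{4+4\gamma^2+c^2}-2\gamma^2$, that is, at $b=R_{\rm st}$.

For the last statement, $\chi(b)>0$ implies $b<R_+$. The gradient flow does not increase $J$, so by \eqref{eq:chi} it cannot reach $\partial\Omega_b$. By \eqref{eq:PL}, $J$ tends to zero along it. Every limit point is a solution in the compact set $\overline\Omega_b\subset\Omega_{R_+}$, and so equals $\theta^*$.\qed

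\subsection{Proof of Corollary \ref{cor}}

We have $b>\zeta$ and $KN(b)\le\Gamma^2/8+\Gamma^2/18=13\Gamma^2/72$. The inequality $\gamma\sqrt y\le(\gamma^2+y)/2$ gives
\[
\sigma(b)\ge\Gamma^2/2-2KN(b)-K^2b^2/2\ge\Gamma^2/12 .
\]
In particular $m=\sigma(\zeta)>0$ and $b<R_{\rm st}$. Next, $N(b)/b\le13\Gamma/24$, so
\[
\chi(b)/b\ge\tfrac12\big(\Gamma^2-N(b)^2/b^2\big)\ge\Gamma^2/3 .
\]
The function $\chi$ is concave. Indeed, $N$ is convex, and $\sqrt{x^2-y^2}$ is concave and decreasing in $y$ on $\{0\le y\le x\}$. Since $\chi(R_-)=0$, it follows that $\chi(R)\ge\Gamma^2(R-R_-)/3$ for $R\in[R_-,b]$. Combining this with \eqref{eq:chi} and \eqref{eq:PL} proves the claim.\qed

\subsection{Proof of Theorem \ref{thm:sharp}}

By scaling we may take $K=1$. Let the state space be $[0,2\pi)$ with addition modulo $2\pi$, and let there be one action. Identify $z\in\mathbb C$ with the function $s\mapsto\sqrt2\operatorname{Re}(ze^{is})$. This is an isometry for the uniform distribution $\mu$.

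With probability $q<1$, the \emph{rotation chain} moves from $s$ to $s+\psi$ and the \emph{reflection chain} moves from $s$ to $-s-\psi$. Otherwise the next state is drawn from $\mu$. Both chains satisfy Assumption~\ref{a1}. With $\omega=\gamma qe^{i\psi}$, they act by $\gamma Pz=\omega z$ and $\gamma Pz=\omega\bar z$, respectively. Every $\omega$ with $|\omega|<\gamma$ arises in this way.

Take $V_\theta=e^{i\theta}$ and $V^\pi=cV_0$, with reward $(I-\gamma P)V^\pi$. Assumptions~\ref{a2}--\ref{a3} and \eqref{eq:K} hold, with $G_\theta=1$. We have $\bar\theta=0$, $\Omega=(-\pi,\pi)$ and
\[
R^2=1+c^2-2c\cos\theta,\qquad p=c|\sin\theta|,\qquad n=1-c\cos\theta=N(R).
\]
Moreover $J=F^2$, where $F(\theta)=\im(e^{-i\theta}\Delta_\theta)$.

\textbf{Rotation.} Here $F=\im[(\omega-1)z]$, where $z=1-ce^{-i\theta}$ runs over the circle $|z-1|=c$ and $|z|=R$.

(a) The minimax theorem for a bi-affine function on two discs gives
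\[
\max_{|\omega|\le\gamma}\ \min_{|z-1|\le c}\im[(\omega-1)z]=\min_{|z-1|\le c}\big(\gamma|z|-\im z\big).
\]
The function on the right decreases as $\im z$ increases, so its minimum lies on the upper half circle. There it equals $\gamma R-p=-\chi(R)$, and so the common value is $\Lambda$. Shrinking an optimal $\omega$ slightly gives $|\omega|<\gamma$ and $F\ge\Lambda-\eta$ everywhere.

(b) Take $\omega=\gamma'e^{i\arccos\gamma'}$ with $0<\gamma'<\gamma$. Then $1-\omega$ has argument $-\arcsin\gamma'$. So $F=0$ exactly when $z$ lies on the line through $0$ at angle $\arcsin\gamma'$. This line meets the circle at $|z|=\sqrt{1-\gamma'^2}\pm\sqrt{c^2-\gamma'^2}$. Both values are less than $1+c$, and they tend to $R_\pm$ as $\gamma'\uparrow\gamma$.

\textbf{Reflection.} Here $F(\theta)=\im[\omega(e^{-2i\theta}-ce^{-i\theta})]-c\sin\theta$.

(c) The hypothesis says that $\gamma\le c<2\gamma/(1+\gamma)$. Take $\omega=-\gamma'$ with $\gamma'<\gamma$ and $(1+\gamma')c<2\gamma'$. Then
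\[
F(\theta)=\sin\theta\,\big(2\gamma'\cos\theta-(1+\gamma')c\big).
\]
So $F(0)=0$ and $F'(0)>0$. There are two more zeros in $\Omega$, and they have $R^2=1-c^2/\gamma'<\Gamma^2\le R_+^2$. By Theorem~\ref{thm:exist}(a), they have $R\le R_-$.

(d) Let $z_1=2e^{-i\theta}-c$, so that $|z_1|^2=1+2n+R^2$ and $\sigma(R)=c\cos\theta-\gamma|z_1|$. Choose $\theta\in(0,\pi)$ with $R$ slightly larger than $R_{\rm st}$. Then $0<c\cos\theta<\gamma|z_1|$, so the constant $\omega=-c\cos\theta\,e^{i\theta}/z_1$ has $|\omega|<\gamma$. At the chosen $\theta$,
\[
F'(\theta)=-\operatorname{Re}(\omega e^{-i\theta}z_1)-c\cos\theta=0,\qquad F(\theta)=-c\sin\theta\Big(1-\frac{c\cos\theta}{|z_1|^2}\Big).
\]
Since $|z_1|>1$, we have $F(\theta)\ne0$. Thus $J'(\theta)=0$ and $J(\theta)>0$.\qed

\section{Convergence Analysis of the Two Timescale Algorithms}\label{app:alg}

\subsection{Preliminaries}

The next bound comes from the standard Poisson equation argument.

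\begin{lemma}\label{lem:four}
Let $X$ be a vector-valued function of a transition, with stationary mean zero and $\|X\|_2\le C_x$. Put $C_1=C_x(1+4\kappa/(1-\rho))$. For every initial state,
\[
\mE\Big\|\frac1M\sum_{j<M}X(x_j)\Big\|_2^4\le\frac{81C_1^4}{M^2}.
\]
\end{lemma}
\begin{proof}
The function $\hat X(s)=\sum_{k\ge0}\mE[X(x_k)\mid s_0=s]$ has norm at most $2C_x\kappa/(1-\rho)$. The vectors $X(x_j)+\hat X(s_{j+1})-\hat X(s_j)$ are martingale differences bounded by $C_1$. Their partial sums $S_j$ satisfy $\mE\|S_j\|_2^2\le jC_1^2$ and
\[
\mE\|S_{j+1}\|_2^4\le\mE\|S_j\|_2^4+8C_1^2\,\mE\|S_j\|_2^2+3C_1^4 .
\]
Hence $\mE\|S_M\|_2^4\le4M^2C_1^4$. The sum $\sum_{j<M}X(x_j)$ differs from $S_M$ by at most $C_1$.
\end{proof}

Let $\bar g(\theta,w)$ be the stationary mean of $g$, and let $v(\theta)=\bar g(\theta,w(\theta))$. Thus $v=w(\cdot)$ in case (i) and $v=-\frac12\nabla J$ in case (ii). By Assumptions~\ref{a2}--\ref{a3}, the maps $F$, $w(\cdot)$ and $v$ are bounded and Lipschitz. For $w$ in a fixed ball, $g$ is bounded and Lipschitz in $(\theta,w)$.

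Let $A=DF(\theta^*)$. In case (i), $Dv(\theta^*)=G_{\theta^*}^{-1}A$. By \eqref{eq:stable}, this is negative definite in the inner product $G_{\theta^*}$. In case (ii), the definition of $g_{\rm TDC}$ gives $v(\theta)=-DF(\theta)^\top w(\theta)+\mathcal O(\|w(\theta)\|_2^2)$. So $Dv(\theta^*)=-A^\top G_{\theta^*}^{-1}A$, which is negative definite in the Euclidean inner product.

In each case let $\|\cdot\|_*$ be the corresponding norm. Then $\theta^*$ attracts a neighborhood under $\dot\theta=v(\theta)$. Moreover, there are $\ell,\varrho>0$ such that for all small $\alpha$,
\begin{equation}\label{eq:local}
\|\theta+\alpha v(\theta)-\theta^*\|_*\le(1-\ell\alpha)\|\theta-\theta^*\|_*\qquad\text{whenever }\|\theta-\theta^*\|_*\le\varrho .
\end{equation}

\subsection{Proof of Theorem \ref{thm:alg}}

Constants $C,C_2,C_3$ below may depend on the instance, $\beta$, $\theta_0$ and $w_0$, but not on $\alpha$, $M$ or $T$. We take $\alpha\le1$ small enough for each step.

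\textbf{Step 1: batch errors.} Let $\xi_t$ be the sum of the distances of the two batch means in Algorithm~\ref{alg} from their stationary means $F(\theta_t)-G_{\theta_t}w_t$ and $\bar g(\theta_t,w_t)$. For a level $\bar\xi\in(0,\alpha]$ chosen in Step 2, let $\mathcal A_t$ be the event that $\xi_k\le\bar\xi$ for all $k<t$.

Since $0\preceq I-\beta G_\theta\preceq(1-\beta\lambda_v)I$, on $\mathcal A_t$ we have
\[
\|w_t\|_2\le\max\{\|w_0\|_2,\,(1+\sup\|F\|_2)/\lambda_v\}.
\]
The event $\mathcal A_t$ and the pair $(\theta_t,w_t)$ are determined by the trajectory up to $s_{tM}$. Lemma~\ref{lem:four} and Markov's inequality therefore give
\begin{equation}\label{eq:noise}
\mE[\xi_t^4\mathbf 1_{\mathcal A_t}]\le C/M^2,\qquad\mathbb P(\mathcal A_T^c)\le CT/(\bar\xi^4M^2).
\end{equation}
Let $z_t=\|w_t-w(\theta_t)\|_2$ and $\iota=\beta\lambda_v/2$. On $\mathcal A_t$,
\begin{gather}
\|\theta_{t+1}-\theta_t-\alpha v(\theta_t)\|_2\le C\alpha(z_t+\xi_t),\label{eq:slow}\\
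z_{t+1}\le(1-2\iota)z_t+\beta\xi_t+C\|\theta_{t+1}-\theta_t\|_2\le(1-\iota)z_t+C\alpha\|v(\theta_t)\|_2+C\xi_t .\label{eq:fast}
\end{gather}

\textbf{Step 2: local contraction.} Let $d_t=\|\theta_t-\theta^*\|_*$. On $\mathcal A_t$, if $d_t\le\varrho$, then \eqref{eq:local}, \eqref{eq:slow} and \eqref{eq:fast} give
\[
d_{t+1}\le(1-\ell\alpha)d_t+C_2\alpha(z_t+\xi_t),\qquad z_{t+1}\le(1-\iota)z_t+C_2\alpha d_t+C_2\xi_t .
\]
Put $Y_t=d_t+\ell z_t/(2C_2)$. For small $\alpha$, on $\mathcal A_t\cap\{Y_t\le\varrho\}$ we obtain
\begin{equation}\label{eq:Y}
Y_{t+1}\le(1-\ell\alpha/2)Y_t+C_3\xi_t .
\end{equation}
Choose $\bar\xi=\alpha\min\{1,\ell\varrho/(2C_3)\}$. On $\mathcal A_{t+1}$, the bound $Y_t\le\varrho$ then implies $Y_{t+1}\le\varrho$.

\textbf{Step 3: reaching the neighborhood.} Let $\vartheta$ solve $\dot\vartheta=v(\vartheta)$ with $\vartheta(0)=\theta_0$. It converges to $\theta^*$, by Theorem~\ref{thm:unique} in case (i) and by hypothesis in case (ii). Fix $t_0\ge1$ with $\|\vartheta(t)-\theta^*\|_*\le\varrho/2$ for all $t\ge t_0$, and let $T_0=\lceil t_0/\alpha\rceil$.

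On $\mathcal A_{T_0}$, inequality \eqref{eq:fast} gives $z_t\le(1-\iota)^tz_0+C\alpha$ for $t\le T_0$. Hence $\sum_{t<T_0}\alpha(z_t+\xi_t)\le C\alpha$. By \eqref{eq:slow}, the iterates form an Euler scheme for the bounded Lipschitz field $v$, with total perturbation at most $C\alpha$. The discrete Gr\"onwall inequality gives $\|\theta_{T_0}-\vartheta(\alpha T_0)\|_2\le C\alpha$. The bound on $z_{T_0}$ also tends to zero with $\alpha$. So for small $\alpha$ we have $Y_{T_0}\le\varrho$ on $\mathcal A_{T_0}$.

\textbf{Step 4: conclusion.} Let $T\ge T_0$. On $\mathcal A_T$, inequality \eqref{eq:Y} holds for $T_0\le t<T$. Unrolling it and applying Minkowski's inequality with \eqref{eq:noise} gives
\[
\big(\mE[Y_T^2\mathbf 1_{\mathcal A_T}]\big)^{1/2}\le(1-\ell\alpha/2)^{T-T_0}\varrho+\frac{C}{\alpha\sqrt M}.
\]
We always have $\|V_{\theta_T}-V_{\theta^*}\|\le\min\{CY_T,2C_v\}$. Therefore
\[
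\mE\|V_{\theta_T}-V_{\theta^*}\|^2\le Ce^{-\ell\alpha(T-T_0)}+\frac C{\alpha^2M}+\frac{CT}{\bar\xi^4M^2}.
\]
For $T<T_0$ the left-hand side is at most $4C_v^2$. Taking $B$ large enough, depending on $\alpha$, completes the proof.\qed

\end{document}
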